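\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Kaff}{\mathfrak{K}^{\mathrm{aff}}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\median}{median}

\begin{document}

\title{A Short Proof of the Oracle Inequality for\\ Adaptive Restart under Unknown KL Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restarts accelerate stochastic subgradient methods on weakly convex functions
that satisfy a Kurdyka--\L{}ojasiewicz (KL) inequality. Nguyen, Nguyen and
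Huynh showed that their portfolio method CARP-KL keeps this acceleration when
the KL parameters are unknown. We give a self-contained proof of their oracle
inequality in about two pages. One inequality for a projected step covers both
training and certification. Rounding the parameters is handled by counting
stages, and selection by a single moment bound for medians, with no
concentration inequality or failure event. The algorithm is unchanged and no
hypothesis is added. The resulting bound is slightly stronger: its constants
are smaller and the additive term $4L\delta$ is absent.
\end{abstract}

\section{Introduction}
\label{sec:intro}

On a weakly convex problem, $T$ stochastic subgradient steps reduce the
gradient of the Moreau envelope to $O(T^{-1/4})$ \citep{davis2018}. Under a KL
inequality with exponent $\theta\in[1/2,1]$, the restart scheme of
\citet{elhishi2026} improves this to
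\[
  O(T^{-\nu_\theta}),\qquad \nu_\theta=\frac{\theta}{4\theta-1}.
\]
Its schedule is tuned to $\theta$, to the KL constant and to the initial gap.
The method CARP-KL of \citet{nguyen2026} runs a grid of schedules, estimates the
stationarity of each output from new subgradients, and returns the output with
the smallest estimate. Their main result (their Theorem~5) shows that, with $T$
calls in total, this matches every valid and affordable tuning up to
logarithmic factors.

The original proof occupies four appendices, which contain twenty-two lemmas,
and it imports the convergence theorem for the projected subgradient method. We
derive the result from four short statements and import no convergence theorem.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{Selection without a failure event.}
A high power of a median is at most a sum of products of squared errors. Taking
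expectations bounds the selection loss directly. This replaces Markov's
inequality, Hoeffding's inequality, the simultaneous confidence event and the
separate treatment of its complement. It also removes the term $4L\delta$.

\item \textbf{Certification with bounded noise.}
The certification iterates are projected running averages of subgradients, so
their search directions have second moment at most $4L^2$, even on an unbounded
domain. No state-dependent noise term has to be absorbed into the drift.

\item \textbf{Rounding by counting stages.}
Every schedule lowers its stationarity target by the same factor $e^{-1/4}$ per
stage. We count the stages completed by the rounded schedule. The analysis of
the exactly tuned schedule and the comparison of two rate functions are no
longer needed.
\end{enumerate}

\section{Related Work and Positioning}
\label{sec:related}

\paragraph{Weak convexity and restart.}
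The descent inequality for the Moreau envelope and its telescoping are due to
\citet{davis2018}. Combining them with Jensen's inequality in an induction over
stages is due to \citet[Lemmas 2.2 and 3.8]{elhishi2026}. Grid search over
restart schedules with geometrically growing stages appears in
\citet{roulet2017}.

\paragraph{Certification and medians.}
\citet{davisgrimmer2019} select among candidates by the length of an
approximate proximal step, a nonsmooth counterpart of the two-phase method of
\citet{ghadimi2013}. Our bound on the certification iterates is the argument
that \citet[Appendix A]{lacoste2012} use for support vector machines, and the
$O(1/t)$ recursion that follows is classical \citep{nemirovski2009}.
\citet[Theorem 5]{larsen2021} bound high moments of the median of i.i.d.\
variables about their mean by integrating tails. We use the same bound about an
arbitrary center, because certification blocks are biased, and prove it by a
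pointwise inequality.

\paragraph{Positioning of this proof.}
The algorithm and the theorem belong to \citet{nguyen2026}, and we know of no
proof other than theirs. We keep two of their observations: the induction for a
rounded schedule can be closed with the unrounded KL inequality, and an exponent
mesh of order $1/\log T$ costs only constant factors. Our contribution is to
show that these observations and the tools above make most of the original
argument unnecessary. Each borrowed step is proved again below.

\section{Setting and What Must Be Controlled}
\label{sec:setting}

We work in the setting of \citet{nguyen2026}. The set $X\subseteq\R^d$ is closed
and convex, contains the starting point $x_0$, and may be unbounded. The
function $g$ is proper and lower semicontinuous, $g+\frac\rho2\|\cdot\|^2$ is
convex, and $f^\star=\inf_Xg$ is finite. Each oracle call draws a new sample
$\xi$, and
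\[
  \E\,G(x,\xi)\in\partial g(x),\qquad \E\|G(x,\xi)\|^2\le L^2
  \qquad(x\in X).
\]
The constants $\rho,L>0$ and the horizon $T$ are known. Put
\[
  F(x)=\min_{y\in X}\{g(y)+\rho\|y-x\|^2\}\ge f^\star,
  \qquad
  S(x)=\|\nabla F(x)\|=2\rho\|x-p(x)\|,
\]
where $p(x)$ is the unique minimizer. We write $\Pi_X$ for projection onto $X$
and $\rms(U)=(\E\|U\|^2)^{1/2}$.

A \emph{description} is a triple $\kappa=(\theta,c,\Delta)$ in the declared
ranges
\[
  \theta\in[1/2,1],\qquad c\in[c_{\min},c_{\max}],\qquad
  \Delta\in[T^{-r_\Delta},1],
\]
where $0<c_{\min}\le c_{\max}\le T^{r_c}c_{\min}$ and $r_c,r_\Delta\ge0$ are
fixed. Section~\ref{sec:algorithm} assigns to $\kappa$ a grid neighbor
$\bar\kappa$, and to each grid point a restart run.

\begin{assumption}[KL inequality along the neighboring run]
\label{ass:kl}
Some description $\kappa$ is \emph{valid}, meaning that
$F(x_0)-f^\star\le\Delta$ and that
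\begin{equation}
  S(x)\ge c\,(F(x)-f^\star)^\theta
  \label{eq:kl}
\end{equation}
on a set that almost surely contains the iterates of the run of $\bar\kappa$.
\end{assumption}

\paragraph{Three sources of error.}
The algorithm runs $\bar\kappa$, whereas \eqref{eq:kl} concerns $\kappa$. It
estimates $S$ by an auxiliary iteration whose search directions are not
uniformly bounded on $X$. Finally, it minimizes over many such estimates, with
only a second-moment bound on the noise.
Propositions~\ref{prop:restart} and~\ref{prop:block} and
Lemma~\ref{lem:median} treat these three points in turn.

\section{The CARP-KL Algorithm}
\label{sec:algorithm}

This section restates the method of \citet{nguyen2026}.

\paragraph{Grid.}
Let $\eta=1/\lceil\log(eT)\rceil$, so that $T^\eta\le e$. The grid consists of
the descriptions with
\[
  \theta\in\{\tfrac12+i\eta\}_{i\ge0}\cup\{1\},\qquad
  c\in\{2^ic_{\min}\}_{i\ge0},\qquad
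  \Delta\in\{2^iT^{-r_\Delta}\}_{i\ge0}\cup\{1\}.
\]
It has $K=O(\log^3T)$ points. The neighbor
$\bar\kappa=(\bar\theta,\bar c,\bar\Delta)$ rounds $\theta$ and $\Delta$ up and
$c$ down. Thus $\bar\Delta\le2\Delta$ and
\begin{equation}
  \theta\le\bar\theta\le\theta+\eta,\qquad
  c/2\le\bar c\le c,\qquad
  \Delta\le\bar\Delta\le1.
  \label{eq:round}
\end{equation}

\paragraph{Budget.}
Given $\delta\in(0,1/2)$, set
\[
  n=\left\lfloor\frac{T}{2K}\right\rfloor,\qquad
  h=\lceil4\log(K/\delta)\rceil+1,\qquad
  B=2h-1,\qquad
  q=\left\lfloor\frac nB\right\rfloor.
\]
In the original notation $K=K_T$, $B=B_K$, $q=q_T$ and $m=n$.

\paragraph{Restart run.}
For a description $\kappa$, let $A_\kappa=16e\rho L^2c^{-4}\Delta^{1-4\theta}$
and $a_\theta=1-1/(4\theta)$, and for $k\ge0$ let
\[
  D_k=\Delta e^{-k/(4\theta)},\qquad
  t_k=\lceil A_\kappa e^{a_\theta k}\rceil
     =\lceil16e\rho L^2c^{-4}D_k^{1-4\theta}\rceil,\qquad
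  \alpha_k=\sqrt{\frac{D_k}{\rho L^2(t_k+1)}}.
\]
Put $w_0=x_0$. Stage $k$ starts at $z_0=w_k$, takes $t_k$ steps
$z_{i+1}=\Pi_X[z_i-\alpha_kG(z_i,\xi_i)]$, and draws $w_{k+1}$ uniformly from
$z_0,\dots,z_{t_k}$. The run returns $w_N$, where $N\ge0$ is the largest integer
with $t_0+\dots+t_{N-1}\le n$.

\paragraph{Certification block.}
A block centered at $x\in X$ starts at $y_0=x$, takes $q$ steps
\[
  y_{t+1}=\Pi_X\!\left[y_t-\frac{2}{\rho(t+32)}
  \bigl(G(y_t,\xi_t)+2\rho(y_t-x)\bigr)\right],
\]
and reports $Z=2\rho\|y_q-x\|$.

\medskip
\noindent\begin{minipage}{\textwidth}
\textbf{Algorithm 1: CARP-KL \citep{nguyen2026}}
\smallskip\hrule\smallskip
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item Execute the restart run of each grid point. Call the outputs
$x_1,\dots,x_K$.
\item At each $x_j$, run $B$ blocks on fresh independent samples, with reports
$Z_{j,1},\dots,Z_{j,B}$.
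\item Return a candidate $\widehat x_T$ that minimizes
$\widehat S_j=\median_bZ_{j,b}$.
\end{enumerate}
\smallskip\hrule
\end{minipage}

\medskip
\noindent
The original rule adds one common confidence radius to all the scores, which
does not change the minimizer. Different restart runs may be dependent.

\section{Main Results}
\label{sec:results}

The constants and the rate function of the original theorem are
\begin{gather*}
  C_A=16e^{4r_\Delta},\qquad
  C_{\rm grid}=8e^{2+2r_\Delta}=2e^2C_A^{1/2},\qquad
  b_\theta=e^{a_\theta}-1,\\
  \cR_T(\kappa)=e^{1/4}c\Delta^\theta
  \left[1+\frac{b_\theta T}{1+A_\kappa}\right]^{-\nu_\theta}.
\end{gather*}
Its class of \emph{affordable} comparators is
\[
  \Kaff=\{\kappa\text{ valid}:M_\kappa\ge1\},
  \qquad\text{where}\quad
  M_\kappa=\frac{n}{C_A(1+A_\kappa)}.
\]

\begin{lemma}[One projected step]
\label{lem:step}
Let $x,y\in X$, $\alpha>0$ and $H=G(y,\xi)+2\rho(y-x)$. Then
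\begin{equation}
  \E\|\Pi_X[y-\alpha H]-p(x)\|^2
  \le(1-2\rho\alpha)\|y-p(x)\|^2+\alpha^2\,\E\|H\|^2.
  \label{eq:step}
\end{equation}
In particular, $S(x)\le2L$ and
\begin{equation}
  \E F\bigl(\Pi_X[x-\alpha G(x,\xi)]\bigr)
  \le F(x)-\tfrac\alpha2S(x)^2+\rho L^2\alpha^2.
  \label{eq:descent}
\end{equation}
\end{lemma}

Weak convexity enters the argument only through this lemma
(Appendix~\ref{app:step}).

\begin{proposition}[The neighboring run]
\label{prop:restart}
For $\kappa\in\Kaff$, the output $w_N$ of the run of $\bar\kappa$ satisfies
\[
  \rms S(w_N)\le e^{3/2}c\,\bar\Delta^{\theta}M_\kappa^{-\nu_\theta}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:restart}, uses no property of the rounding
other than \eqref{eq:round}.

\begin{proposition}[One block]
\label{prop:block}
A block of length $q\ge0$ centered at any $x\in X$ satisfies
\[
  \E(Z-S(x))^2\le\frac{128L^2}{q+32}.
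\]
\end{proposition}

\begin{lemma}[Largest of $K$ medians]
\label{lem:median}
For each $j\le K$, let $\varepsilon_{j,1},\dots,\varepsilon_{j,2h-1}$ be
independent real random variables with $\E\varepsilon_{j,b}^2\le\sigma^2$, and
let $\mu_j$ be their median. Then
\[
  \E\max_j|\mu_j|\le2\sigma K^{1/(2h)}.
\]
\end{lemma}

Both statements are proved in Appendix~\ref{app:certificate}.

\begin{theorem}[Oracle inequality for CARP-KL]
\label{thm:master}
In the setting of Section~\ref{sec:setting}, let $\delta\in(0,1/2)$ and suppose
$\Kaff\ne\varnothing$. Algorithm~1 makes at most $T$ oracle calls, and
\begin{align}
  \E S(\widehat x_T)
  &\le9\inf_{\kappa\in\Kaff}c\Delta^\theta M_\kappa^{-\nu_\theta}
   +\frac{52L}{\sqrt{q+32}}
  \label{eq:main1}\\
  &\le C_{\rm grid}\inf_{\kappa\in\Kaff}(4K)^{\nu_\theta}\cR_T(\kappa)
   +\frac{52L}{\sqrt{q+32}}.
  \label{eq:main2}
\end{align}
\end{theorem}

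The proof is in Appendix~\ref{app:master}. Theorem~5 of \citet{nguyen2026} is
\eqref{eq:main2} with $16\sqrt{66}\approx130$ in place of $52$, with $4L\delta$
added on the right, and with the further hypotheses $T\ge4K$ and $n\ge B$. It
therefore follows in full.

\begin{corollary}[Rate with fixed $\delta$]
\label{cor:rate}
Let $\kappa$ be a fixed description that is valid for all large $T$. With
$\delta=1/4$,
\[
  \E S(\widehat x_T)
  =O\!\left(\Bigl(\frac{\log^3T}{T}\Bigr)^{\nu_\theta}
  +\sqrt{\frac{\log^3T\,\log\log T}{T}}\right).
\]
\end{corollary}

Indeed, $M_\kappa=\Omega(T/\log^3T)$ eventually exceeds $1$, while
$q+32\ge n/B$ and $B=O(\log\log T)$. The original analysis takes $\delta=1/T$
to control $4L\delta$, which gives the larger second term $\log^2T/\sqrt T$.

\begin{corollary}[Shared gap bound]
\label{cor:reduced}
Replace the gap grid by one value $\Delta_+\in(0,1]$, so that $K=O(\log^2T)$.
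Restrict the comparators to $\Delta\le\Delta_+$, with neighbors
$(\bar\theta,\bar c,\Delta_+)$. Then \eqref{eq:main2} holds with first term
\[
  \tfrac12C_{\rm grid}\inf_{\kappa\in\Kaff}
  (\Delta_+/\Delta)^\theta(4K)^{\nu_\theta}\cR_T(\kappa).
\]
\end{corollary}

Here \eqref{eq:round} still holds, so the proof of Theorem~\ref{thm:master}
applies with the factor $(\bar\Delta/\Delta)^\theta$ retained instead of bounded
by $2$. Since $\theta\le\bar\theta$, this recovers Corollary~7 of
\citet{nguyen2026}.

\section{Proof Ideas and Comparison with the Original}
\label{sec:ideas}

A training step is a certification step taken from its own center, so
Lemma~\ref{lem:step} serves both phases. In training, it shows that $N$ stages
reach stationarity $c\bar\Delta^\theta e^{-N/4}$. Stage $k$ costs at most
$(n/M_\kappa)e^{a_{\bar\theta}k}$ calls, and one geometric sum bounds $N$ from
below. In certification, the vector $2\rho(y_t-x)$ is repeatedly averaged with
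a negative stochastic subgradient and then projected. Its root mean square
therefore never exceeds $L$, and \eqref{eq:step} becomes the usual strongly
convex recursion.

For selection, the returned point is worse than any other candidate by at most
twice the largest estimation error. This holds for every outcome, so it
suffices to bound the expectation of that error. A median of $2h-1$ independent
square-integrable errors has a moment of order $2h$. With $2h\ge\log K$, this
moment controls a maximum over $K$ candidates up to a constant factor.
Table~\ref{tab:compare} lists what each of these steps replaces.

\begin{table}[ht]
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\centering
\small
\begin{tabular}{@{}p{0.12\textwidth}p{0.50\textwidth}p{0.30\textwidth}@{}}
\toprule
Part & \citet{nguyen2026} & This paper\\
\midrule
Basic step
& cited convergence theorem for training; separate localization and drift
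lemmas for certification
& inequality \eqref{eq:step}\\[3pt]
Restart
& induction for $\kappa$; second induction for $\bar\kappa$; comparison of the
two rate functions
& one induction and a count of stages\\[3pt]
Block
& noise bound $66L^2+16\rho^2\|y_t-p(x)\|^2$, absorbed into the drift
& noise bound $4L^2$\\[3pt]
Selection
& Markov; Hoeffding; union bound; expectation split over a good and a bad event
& one moment of the median\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations and Conclusion}
\label{sec:limitations}

The oracle inequality for CARP-KL follows from a one-step estimate, a count of
stages and a moment bound. The proof also shows that $\delta$ need not shrink
with $T$, so $O(\log\log T)$ blocks per candidate suffice for the guarantee in
expectation.

The restrictions of the original theorem remain. The method needs $\rho$, $L$
and $T$, and the KL inequality must hold along the neighboring run. We have not
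optimized the constants, and we make no claim about the necessity of the
logarithmic factors or about empirical performance.

\clearpage
\appendix
\section*{Supplementary Analysis}

\section{One Projected Step}
\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The function $\Psi=g+\rho\|\cdot-x\|^2$ is $\rho$-strongly convex, $\E H$ is a
subgradient of $\Psi$ at $y$, and $p=p(x)$ minimizes $\Psi$ on $X$. Hence
\[
  \langle\E H,y-p\rangle
  \ge\Psi(y)-\Psi(p)+\tfrac\rho2\|y-p\|^2
  \ge\rho\|y-p\|^2.
\]
Projection does not increase the distance to $p\in X$, so expanding
$\E\|y-p-\alpha H\|^2$ gives \eqref{eq:step}.

Now take $y=x$, so that $\E\|H\|^2\le L^2$. For $\alpha=1/\rho$,
\eqref{eq:step} gives $0\le-\|x-p\|^2+L^2/\rho^2$, which is $S(x)\le2L$. For
general $\alpha$, insert \eqref{eq:step} into $F(z)\le g(p)+\rho\|z-p\|^2$ at
$z=\Pi_X[x-\alpha H]$. Since $g(p)+\rho\|x-p\|^2=F(x)$ and
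$2\rho^2\|x-p\|^2=S(x)^2/2$, this gives \eqref{eq:descent}.
\end{proof}

\section{Restart Analysis of the Grid Neighbor}
\label{app:restart}

\begin{proof}[Proof of Proposition~\ref{prop:restart}]
Let $D_k,t_k,\alpha_k,w_k,N$ refer to the run of $\bar\kappa$, and write
$M=M_\kappa\in[1,T]$. Put $s_k=\bar cD_k^{\bar\theta}=s_0e^{-k/4}$. From
\eqref{eq:round}, $D_k\le1$ and the definition of $t_k$,
\begin{equation}
  s_k\le cD_k^\theta,
  \qquad
  t_k\ge16\rho L^2D_k/s_{k+1}^4.
  \label{eq:targets}
\end{equation}

\emph{Each stage meets its target.}
Let $k<N$ and suppose $\E F(w_k)-f^\star\le D_k$, as is true for $k=0$. Sum
\eqref{eq:descent} over the points $z_0,\dots,z_{t_k}$ of stage $k$, where the
step from $z_{t_k}$ is taken only in the analysis. Since $F\ge f^\star$,
\[
  \frac{\alpha_k}{2}\sum_{i=0}^{t_k}\E S(z_i)^2
  \le D_k+(t_k+1)\rho L^2\alpha_k^2=2D_k.
\]
The point $w_{k+1}$ is drawn uniformly from the $z_i$. Using Jensen's
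inequality ($2\theta\ge1$) and \eqref{eq:kl}, then the last display, then
\eqref{eq:targets}, we obtain
\[
  c^2\bigl(\E F(w_{k+1})-f^\star\bigr)^{2\theta}
  \le\E S(w_{k+1})^2
  \le4\sqrt{\frac{\rho L^2D_k}{t_k+1}}
  \le s_{k+1}^2
  \le c^2D_{k+1}^{2\theta}.
\]
The outer terms continue the induction. The inner terms show that
\begin{equation}
  \rms S(w_N)\le s_N\le c\,\bar\Delta^\theta e^{-N/4}
  \qquad\text{if }N\ge1.
  \label{eq:afterN}
\end{equation}

\emph{Enough stages fit.}
By \eqref{eq:round}, $\Delta\ge T^{-r_\Delta}$ and $T^\eta\le e$, we have
$A_{\bar\kappa}\le16\Delta^{-4\eta}A_\kappa\le C_AA_\kappa$. Writing
$a=a_{\bar\theta}\ge1/2$, it follows that
\[
  t_k\le(1+A_{\bar\kappa})e^{ak}\le(n/M)\,e^{ak}.
\]
In particular $t_0\le n$, so $N\ge1$. By maximality of $N$,
\[
  n<\sum_{k=0}^Nt_k
  \le\frac nM\cdot\frac{e^{aN}}{1-e^{-1/2}}
  \le\frac nM\,e^{aN+1},
\]
and thus $e^{-aN}\le e/M$. Raise this to the power
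$1/(4a)=\nu_{\bar\theta}\le1/2$. Since
$\nu_\theta-\nu_{\bar\theta}
=\frac{\bar\theta-\theta}{(4\theta-1)(4\bar\theta-1)}\le\eta$
and $1\le M\le T$,
\[
  e^{-N/4}\le e^{1/2}M^{-\nu_{\bar\theta}}
  \le e^{1/2}T^{\eta}M^{-\nu_\theta}
  \le e^{3/2}M^{-\nu_\theta}.
\]
Substitute this into \eqref{eq:afterN}.
\end{proof}

\section{Moments of the Certificate}
\label{app:certificate}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Put $u_t=2\rho(y_t-x)$ and $\tau=t+32$. Projection does not increase the
distance to $x\in X$, so
\[
  \|u_{t+1}\|\le\Bigl(1-\frac4\tau\Bigr)\|u_t\|+\frac4\tau\|G(y_t,\xi_t)\|.
\]
As $u_0=0$, Minkowski's inequality and induction give $\rms(u_t)\le L$. The
search direction $G(y_t,\xi_t)+u_t$ therefore has second moment at most $4L^2$.
Apply \eqref{eq:step} conditionally on $y_t$, with $\alpha=2/(\rho\tau)$, and
take expectations. For $V_t=4\rho^2\E\|y_t-p(x)\|^2$ this yields
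\[
  V_{t+1}\le\Bigl(1-\frac4\tau\Bigr)V_t+\frac{64L^2}{\tau^2}.
\]
We have $V_0=S(x)^2\le4L^2=128L^2/32$. If $V_t\le128L^2/\tau$, then
$V_{t+1}\le128L^2(\tau-1)/\tau^2\le128L^2/(\tau+1)$. Hence
$V_q\le128L^2/(q+32)$, and $\E(Z-S(x))^2\le V_q$ by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
At least $h$ of the numbers $\varepsilon_{j,b}$ have absolute value at least
$|\mu_j|$: the $h$ largest if $\mu_j\ge0$, and the $h$ smallest otherwise.
Therefore
\[
  \mu_j^{2h}\le
  \sum_{\substack{I\subseteq\{1,\dots,2h-1\}\\|I|=h}}\ \prod_{b\in I}\varepsilon_{j,b}^2.
\]
There are fewer than $2^{2h}$ products, and by independence each has
expectation at most $\sigma^{2h}$. By Jensen's inequality,
\[
  \bigl(\E\max_j|\mu_j|\bigr)^{2h}\le\sum_{j=1}^K\E\mu_j^{2h}\le K(2\sigma)^{2h}.
  \qedhere
\]
\end{proof}

\section{Selection and the Main Theorem}
\label{app:master}

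\begin{proof}[Proof of Theorem~\ref{thm:master}]
The number of calls is at most $K(n+Bq)\le2Kn\le T$.

Let $\varepsilon_{j,b}=Z_{j,b}-S(x_j)$, whose median over $b$ is
$\mu_j=\widehat S_j-S(x_j)$. Because $\widehat x_T$ has the smallest score,
\[
  S(\widehat x_T)\le S(x_j)+2\max_i|\mu_i|\qquad\text{for every }j.
\]
Conditionally on the restart runs, Proposition~\ref{prop:block} shows that
Lemma~\ref{lem:median} applies with $\sigma^2=128L^2/(q+32)$. Since
$2h\ge8\log K$,
\[
  2\,\E\max_i|\mu_i|\le4e^{1/8}\sigma\le\frac{52L}{\sqrt{q+32}}.
\]
Given $\kappa\in\Kaff$, let $j$ be the index of $\bar\kappa$.
Proposition~\ref{prop:restart}, with $(\bar\Delta/\Delta)^\theta\le2$ and
$2e^{3/2}<9$, gives $\E S(x_j)\le9c\Delta^\theta M_\kappa^{-\nu_\theta}$. This
proves \eqref{eq:main1}.

It remains to express the bound through $\cR_T$. Affordability gives $n\ge1$,
hence $T/(4K)\le(n+1)/2\le n$. Since $C_AM_\kappa\ge1$ and $1+b_\theta\le e$,
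\[
  \frac1{4K}\left[1+\frac{b_\theta T}{1+A_\kappa}\right]
  \le1+b_\theta C_AM_\kappa\le eC_AM_\kappa.
\]
Using $\nu_\theta\le1/2$, we conclude that
\[
  C_{\rm grid}(4K)^{\nu_\theta}\cR_T(\kappa)
  \ge2e^2C_A^{1/2}\cdot e^{1/4}c\Delta^\theta(eC_A)^{-1/2}M_\kappa^{-\nu_\theta}
  =2e^{7/4}c\Delta^\theta M_\kappa^{-\nu_\theta}.
\]
As $2e^{7/4}>9$, this proves \eqref{eq:main2}.
\end{proof}

\end{document}
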